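# Learning Rankings with Nash Welfare Guarantees from the Clicks of Egoistic Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine is meant to serve a population, yet it only sees anonymous individuals acting in their own interest. We show that one position-biased click per user can suffice to secure a constant fraction of the optimal Nash welfare, the geometric mean of utilities that are never observed. We assume that moving a document up draws clicks to it and away from the others, and that users click on a document at least in proportion to their benefit from its position. This holds, for example, if users click on their best result after position discounting. Our algorithm competes with any finite class of ranking functions, in time polynomial in the size of the class, and with all rankings in polynomial time for a single query. Asymptotically it attains a fraction 0.629 for DCG discounts, where no learner can guarantee 0.631. For discounts $j^{-a}$ it attains $e^{-a}$, which is NP-hard to improve even when the utilities are known. For the latter discounts, no constant fraction can be guaranteed from coactive feedback alone, even if every user reports a complete preference order.

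**Keywords:** Online Learning, Implicit Feedback, Diversified Retrieval, Nash Welfare, Position Bias.

## 1 Introduction

The users who issue an ambiguous query disagree about the right answer, and a good ranking is a compromise among them. Finding it requires knowing how strongly each of them cares. A document that everyone ranks second may be an excellent compromise or a useless one, and the order of the users' preferences does not say which.

Raman and Joachims [1] asked whether a system can learn such a compromise from the egoistic actions of its users. They treat each action as an improved ranking and bound the social regret of a perceptron. Their bound contains a slack term, which vanishes only if a user type of probability $p$ can raise its own utility by a factor of order $1/p$. It therefore says little when many types conflict. Other approaches either maximize clicks under binary relevance [2] or assume that cardinal rewards are observed. It has remained unclear what clicks can guarantee about graded utilities that stay hidden.

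In this paper we answer this question for users whose behavior depends on position. Position bias is usually treated as a nuisance, but it also acts as a price. A user who passes over the top result to click on the fifth reveals a bound on the *ratio* of the two values. Ratios are all that is needed to compare rankings by Nash welfare.

We give an algorithm that turns this observation into a guarantee, without estimating any utility. It applies to any sequence of users and queries fixed in advance, provided that clicks satisfy the conditions of Definition 1. These cover users who click on their best discounted result. They also cover the submodular aggregations studied in [1] when clicks are proportional to contributions. Against any finite class of ranking functions, the algorithm loses at most a factor that depends only on the position discounts, up to a term that vanishes as $T^{-1/2}$ (Theorem 1). The factor is constant for DCG and for polynomial discounts, however many documents and user types there are.

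We then show that little more can be achieved. For DCG, the factor is within 0.3% of the limit for any learner on long lists. For DCG users who click on their best result and have utilities at most 1, the algorithm also attains the asymptotic minimax value of the social regret of [1], which is $1-1/\log_2 3$ (Corollary 1 and Theorem 2). For polynomial discounts, the factor is optimal among efficient algorithms unless NP = RP, even if they are handed the utilities (Theorem 3). For those discounts, a single click is also worth more than a user's entire preference order (Theorem 4).

## 2 Related Work

Coactive learning [3] interprets user actions as improvements of the presented object, and [1] extends it to conflicting users. We adopt the utilities of [1] but use a different property of the feedback. Section 5.3 shows that some such change is necessary.

The closest algorithm is Ranked Bandits [2, 4], from which we take the idea of one learner per position. It obtains a $1-1/e$ fraction of the optimal click rate. In our setting every user may click on every ranking, so the click rate need not say anything about welfare. Streeter, Golovin and Krause [5] and Yue and Guestrin [6] optimize more general submodular objectives, but observe cardinal rewards. To our knowledge, no earlier method guarantees constant-factor welfare for hidden graded utilities from single clicks on rankings.

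That welfare can be recovered by integrating demand over prices is classical [7], and has been used for learning when prices can be set freely [8]. A ranking offers only a fixed list of prices, each of which must be used exactly once. Zhu, Cheung and Xie [9] relate the equilibria of logit attention markets with fixed visibilities to a weighted Nash objective. Our comparison with the optimum follows the pattern of price-of-anarchy proofs for utility games and no-regret play [10, 11].

The welfare lost by using only preference orders is known as distortion [12], and has been studied for rankings [13] and for Nash welfare [14]. Our guarantee for groups is an analogue of stable lotteries over committees [15], which have recently been applied to alignment and leaderboards [16, 17].

Among the tools we use are Exp4 [18] and the idea of playing a stationary distribution of deviations [19], which we approximate by averaging iterates as in [20]. The hardness proof adapts the reductions for min-sum set cover [21–23].

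## 3 Learning Problem and Model

We begin with an example. There are three equally likely user types and four documents, with the values shown in Fig. 1. A document at position $j$ is worth $1/j$ times its value. Each user clicks on the document that is worth most and receives its worth as utility.

| User type | $d_1$ | $d_2$ | $d_3$ | $c$ |
|---|---|---|---|---|
| 1 | 1 | 0 | 0 | $v$ |
| 2 | 0 | 1 | 0 | $v$ |
| 3 | 0 | 0 | 1 | $v$ |

**Fig. 1.** The preference orders are the same for every $0<v<1$.

- $R_1=(d_1,d_2,d_3,c)$ has Nash welfare 0.55, both for $v=0.1$ and for $v=0.9$.
- $R_2=(c,d_1,d_2,d_3)$ has Nash welfare 0.35 for $v=0.1$, and 0.9 for $v=0.9$.

Asking users for their ideal ranking cannot tell us which of the two is better. Showing them $R_2$ can, since everybody clicks on $c$ in one case and nobody does in the other.

### 3.1 Learning Problem

Every context has $n\ge2$ candidate documents, labeled by a set $D$. A **placement** is a map $z:D\to\{1,\dots,n\}$ from documents to positions, and a **ranking** is a bijective placement. Only rankings are shown to users, and placements with ties appear only in the analysis. We write $z[d\to s]$ for $z$ with the position of $d$ changed to $s$ and all other positions unchanged.

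In round $t=1,\dots,T$ the system observes a context $x_t$ and presents a ranking $y_t$. The user receives utility $U_t(y_t)>0$ and clicks on at most one document, choosing $d$ with probability $P_t(d\mid y_t)$. The system observes only the click. The sequence $(x_t,U_t,P_t)$ is arbitrary but independent of the system's randomness. This includes the i.i.d. users of [1].

To generalize across queries, the system is given a finite class $\mathcal H$ of maps from contexts to $D$, which includes the $n$ constant maps. A **benchmark** is a ranking function $y_t^*=\pi(x_t)$ such that, for each $j$, the document at position $j$ is $h_j(x_t)$ for some fixed $h_j\in\mathcal H$. For a single query, the constant maps already make every ranking a benchmark. Any finite class $\Pi$ of ranking functions is covered with $|\mathcal H|\le n|\Pi|+n$.

Rescaling a user's utility need not change any click, so it is natural to use a welfare measure that ignores scale. The **Nash regret** is

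$$NREG_T=\frac1T\sum_{t=1}^T\mathbf E\left[\ln\frac{U_t(y_t^*)}{U_t(y_t)}\right].$$

A Nash regret of $A$ corresponds to a fraction $e^{-A}$ of the benchmark's Nash welfare. We will bound the larger quantity $NREG_T^+$, in which $\ln$ is replaced by $\ln^+=\max(\ln,0)$, so that gains for some users cannot offset losses for others. When utilities are at most 1, we also consider the **social regret** of [1],

$$REG_T=\frac1T\sum_{t=1}^T\mathbf E\big[U_t(y_t^*)-U_t(y_t)\big].$$

Fix position discounts $\gamma_1\ge\dots\ge\gamma_n>0$ and let $\Delta_s=\ln(\gamma_s/\gamma_{s+1})$. Let $1\le k<n$ satisfy $\gamma_{k+1}=\gamma_n$. The choice $k=n-1$ is always valid. The following definition characterizes the quality of the feedback.

**Definition 1.** *Consider a user with $U$ and $P$ defined on all placements. The clicks are **regular** if $\sum_dP(d\mid z)\le1$, and moving a document up neither decreases its own click probability nor increases that of any other document. They are **$\gamma$-informative** if, in addition, whenever $z(d)=s<n$,*

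$$0\le\ln U(z)-\ln U(z[d\to s+1])\le\Delta_s\,P(d\mid z).\tag{1}$$

Condition (1) says that a user cannot lose much from the demotion of a document unless the user is likely to click on it.

### 3.2 Submodular Utility Model

The utilities of [1] have the form

$$U(z)=\sum_f v_f\,F_f\big((e_f(d))_{d\in D}\big),\qquad e_f(d)=\gamma'_{z(d)}\,\phi_f(d),\tag{2}$$

with weights $v_f\ge0$ and features $\phi_f(d)\ge0$. We let each $F_f$ be either the maximum or $\psi_f(\sum_d e_f(d))$ for a nonnegative, nondecreasing, concave $\psi_f$. This includes the Max, Sqrt and Lin aggregations of [1]. The personal discounts $\gamma'$ are positive and nonincreasing. All of these ingredients may differ among users, and none is known to the system.

Define the share $\sigma_f(d)$ of document $d$ in feature $f$ as follows. For the maximum, it indicates whether $d$ attains the maximum, with ties broken by a fixed order on $D$. Otherwise it is $e_f(d)/\sum_{d'}e_f(d')$, with $0/0=0$. The user clicks **proportionally** if

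$$P(d\mid z)=N_d(z)/U(z),\qquad N_d(z)=\sum_fv_fF_f\,\sigma_f(d).$$

An important special case is a single feature under the maximum. Such a **best-choice user** has $U(z)=\max_d\gamma'_{z(d)}u(d)$ and clicks on a maximizer. With binary $u$ and strictly decreasing discounts, this is the noise-free user simulated in [1], who clicks on the first relevant document.

**Lemma 1.** *Proportional clicks under (2) are regular. They are $\gamma$-informative if $\gamma'_{s+1}/\gamma'_s\ge\gamma_{s+1}/\gamma_s$ for all $s$.*

*Proof.* The shares in each feature sum to at most 1, and hence so do the click probabilities. Suppose that $d$ moves up. Then $U$ does not decrease. Since $\psi_f(S)/S$ is nonincreasing in $S$, for both kinds of aggregation neither $F_f\sigma_f(d')$ for $d'\ne d$ nor $F_f(1-\sigma_f(d))$ increases. Thus neither $P(d'\mid z)$ nor $1-P(d\mid z)$ increases, which proves regularity.

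Now demote $d$ from $s$ to $s+1$, and let $\theta=\gamma_{s+1}/\gamma_s$. Each $e_f(d)$ retains at least a fraction $\theta$ of its value. Therefore $F_f$ retains at least a fraction $1-(1-\theta)\sigma_f(d)$. This is immediate for the maximum, and otherwise follows from $\psi_f(cS)\ge c\,\psi_f(S)$ for $c\in[0,1]$. So $U$ retains at least a fraction $1-(1-\theta)P(d\mid z)$. This is at least $\theta^{P(d\mid z)}$, by convexity of $p\mapsto\theta^p$. ∎

## 4 Social Learning Algorithm

In this section we present the algorithm and bound its regret. We then derive consequences for social utility and for groups of users.

### 4.1 Social Bandit for Rankings (SoBand-R)

Each of the top $k$ positions has its own learner, which proposes a document. Several learners may propose the same document, and the vacant positions must then be filled. This is the main difficulty. A filler may attract clicks, so changing one proposal could hide a user's interest in the new document. We therefore maintain the ranking in such a way that a new proposal can only push other documents *down*.

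For proposals $b=(b_1,\dots,b_k)$, define the **deadline** of document $d$ as

$$z_b(d)=\min\big(\{s:b_s=d\}\cup\{n\}\big).$$

A ranking $y$ **respects** $b$ if $y(d)\le z_b(d)$ for all $d$. Algorithm 1 changes one proposal and repairs the ranking.

**Algorithm 1.** Propose$(b,y,s,d)$

```
b_s ← d                               {z_b now refers to the new b}
if y(d) > s then
    p ← y(d)                          {Position p becomes vacant}
    e ← document at position s; put d at position s
    while z_b(e) < p do
        e' ← document at position z_b(e)
        put e at position z_b(e); e ← e'
    put e at position p
return (b, y)
```

**Lemma 2.** *If $y$ respects $b$, then Algorithm 1 returns $(b',y')$ such that $y'$ is a ranking that respects $b'$. If $y(d)>s$, then $y'(d)=z_{b'}(d)=s$, and $y'(e)\ge y(e)$ for all $e\ne d$.*

*Proof.* We have $z_{b'}(d)=\min(s,z_b(d))$, and $z_{b'}(e)\ge z_b(e)\ge y(e)$ for $e\ne d$. This settles the case $y(d)\le s$.

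Otherwise $z_b(d)\ge y(d)>s$, so $z_{b'}(d)=s$. Each evicted document $e$ leaves a position $i=y(e)<p$ that is taken by another document whose deadline is exactly $i$. Deadlines below $n$ are distinct, so $z_{b'}(e)>i$. Hence $e$ moves down, to $\min(z_{b'}(e),p)$, and meets its deadline. The positions visited increase strictly, so no document is evicted twice and the process ends by filling $p$. ∎

SoBand-R, shown in Algorithm 2, redraws proposals for a random number of steps and presents the result. It rewards the last proposal if that proposal moved a document up and the user clicked on it. It needs neither the discounts nor the utility model, and runs in time polynomial in $n$, $|\mathcal H|$ and $T$.

**Algorithm 2.** Social Bandit for Rankings (SoBand-R)

```
ε ← sqrt(k² n ln|H| / T);  L ← ⌈k/ε⌉
w_s(h) ← 1 for all s ≤ k and h ∈ H
for t = 1 to T do
    Observe x_t
    for s = 1 to k do
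        p_s(h) ← w_s(h) / Σ_h' w_s(h')
        q_s(d) ← (1−ε) Σ_{h: h(x_t)=d} p_s(h) + ε/n
        Draw b_s from q_s
    y ← proposed documents at their deadlines, the rest in the gaps
    Draw ℓ uniformly from {1,...,L}
    repeat ℓ times
        Draw s uniformly from {1,...,k}, and d from q_s
        (b, y) ← Propose(b, y, s, d)
    Present y_t ← y and observe the click
    if the last call moved its document d up and d was clicked then
        w_s(h) ← w_s(h)·exp(ε/(n q_s(d))) for all h with h(x_t)=d
```

The loss of the algorithm is governed by

$$A(\gamma)=\max_{1\le m\le k}\ \frac1m\sum_{j=1}^m\ln\frac{\gamma_j}{\gamma_{m+1}}=\max_{1\le m\le k}\ \frac1m\sum_{s=1}^m s\Delta_s .$$

**Theorem 1.** *Suppose that all clicks are $\gamma$-informative and that $\varepsilon=\sqrt{k^2n\ln|\mathcal H|/T}\le1/4$. Then, for every benchmark, SoBand-R satisfies*

$$NREG_T\le NREG_T^+\le(1+7\varepsilon)\,A(\gamma).$$

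We comment on the bound before proving it. The term in $\varepsilon$ vanishes as $T^{-1/2}$. No term depends on the number of user types, their probabilities or their features.

For $\gamma_j=j^{-a}$ we have $s\Delta_s=as\ln(1+1/s)\le a$. The algorithm thus approaches at least a fraction $e^{-a}$ of the benchmark's Nash welfare, which is $1/e$ for reciprocal rank.

For the DCG discounts $\gamma_j=1/\log_2(1+j)$, the first three values of $s\Delta_s$ are $0.4606$, $0.4652$ and $0.4478$. All later values are below $0.456$, by direct computation for $s\le7$ and by $s\Delta_s<1/\ln(s+1)$ beyond. Hence $A(\gamma)<0.463$, and the fraction exceeds $0.629$.

The bound also tolerates noise. Suppose users follow $P$ with probability $\alpha$ and otherwise click uniformly at random. Their clicks are then regular and satisfy (1) with $\Delta_s/\alpha$, so $A(\gamma)$ becomes $A(\gamma)/\alpha$.

### 4.2 Proof of the Regret Bound

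Define the **unmet demand** for document $d$ at position $s$ as

$$g_t(s,d,y)=\mathbf 1[y(d)>s]\;P_t\big(d\mid y[d\to s]\big).$$

Let its largest average over $\mathcal H$ be

$$C_s=\max_{h\in\mathcal H}\frac1T\sum_t\mathbf E\,g_t(s,h(x_t),y_t).$$

The first lemma below shows that the algorithm leaves little unmet demand. The second shows that any loss of utility must show up as unmet demand.

**Lemma 3.** *If all clicks are regular and $\varepsilon\le1/4$, then $C_1\ge\dots\ge C_k$ and $\sum_{s\le k}C_s\le1+7\varepsilon$.*

*Proof.* By regularity, $g_t(s,d,y)$ is nonincreasing in $s$, which gives the first claim.

Fix a round $t$ and condition on the past. Let $r_t(s,d)$ be the probability that the round ends with an update, given that the last pair drawn is $(s,d)$. Let $Y_0,\dots,Y_L$ be the rankings obtained by continuing the inner loop for $L$ steps, so that $y_t=Y_\ell$. By Lemma 2, each of them respects its proposals.

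*Step 1: rewards detect unmet demand.* The last pair is independent of $Y_{\ell-1}$. Suppose it is $(s,d)$ and $Y_{\ell-1}(d)>s$. By Lemma 2, the presented ranking has $d$ at position $s$, and every other document is at or below its position in $Y_{\ell-1}$. Regularity gives $r_t(s,d)\ge\mathbf E\,g_t(s,d,Y_{\ell-1})$.

Since $\ell$ is uniform, the difference $\mathbf E\,g_t(s,d,Y_\ell)-\mathbf E\,g_t(s,d,Y_{\ell-1})$ telescopes and is at most $1/L$. Hence

$$\mathbf E\,g_t(s,d,y_t)\le r_t(s,d)+1/L.\tag{3}$$

*Step 2: the positions share one click.* Redrawing a coordinate from its own distribution preserves the law $Q=q_1\otimes\dots\otimes q_k$ of $b$. The final $b$ therefore has law $Q$ even conditionally on the last position $s$ that was drawn.

An update at $s$ requires $y_t(b_s)=z_b(b_s)=s$. In that case all other documents are at least as high in $y_t$ as in $z_b$, so $P_t(b_s\mid y_t)\le P_t(b_s\mid z_b)$. The positions $s$ with $z_b(b_s)=s$ propose distinct documents. It follows that

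$$\sum_{s}\sum_dq_s(d)\,r_t(s,d)\le\mathbf E_{b\sim Q}\sum_s\mathbf 1[z_b(b_s)=s]\,P_t(b_s\mid z_b)\le1.\tag{4}$$

*Step 3: each position has low regret.* This is the analysis of Exp4 [18]. Let $X_{t,s}(h)=k/q_s(d)$ if round $t$ ends with an update at $(s,d)$ and $h(x_t)=d$, and let it be 0 otherwise. Its conditional mean is $r_t(s,h(x_t))$. The algorithm multiplies $w_s(h)$ by $e^{\eta X_{t,s}(h)}$, where $\eta=\varepsilon/(kn)$ and $\eta X_{t,s}(h)\le1$.

We compare the final weight of $h$ with the total weight, using $e^x\le1+x+x^2$ on $[0,1]$. With $p_s$ denoting the distribution in round $t$, this gives

$$\sum_tX_{t,s}(h)\le\frac{\ln|\mathcal H|}{\eta}+\sum_t\sum_{h'}p_s(h')\big(X_{t,s}(h')+\eta X_{t,s}(h')^2\big).$$

The maps with $h'(x_t)=d$ have total probability at most $q_s(d)/(1-\varepsilon)$. So the inner sum has conditional mean at most

$$\frac1{1-\varepsilon}\sum_d\Big(q_s(d)+\frac\varepsilon n\Big)r_t(s,d).$$

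Define

$$G_s=\max_h\frac1T\sum_t\mathbf E\,r_t(s,h(x_t)),\qquad W_s=\frac1T\sum_t\mathbf E\sum_dq_s(d)r_t(s,d).$$

Since $\mathcal H$ contains the constant maps, $\frac1T\sum_t\mathbf E\sum_dr_t(s,d)\le nG_s$. Also $\ln|\mathcal H|/(\eta T)=\varepsilon/k$. Therefore $G_s\le\varepsilon/k+(W_s+\varepsilon G_s)/(1-\varepsilon)$, which implies $(1-2\varepsilon)G_s\le W_s+\varepsilon/k$.

Summing over $s$ and using (4) gives $\sum_sG_s\le(1+\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$. Finally, (3) gives $C_s\le G_s+1/L$, and $k/L\le\varepsilon$. ∎

**Lemma 4.** *If the clicks of user $t$ are $\gamma$-informative, then for every ranking $y$ and placement $z$,*

$$\ln^+\frac{U_t(z)}{U_t(y)}\le\sum_{s=1}^k\Delta_s\sum_{d:\,z(d)\le s}g_t(s,d,y).$$

*Proof.* By monotonicity, the left side is at most $\ln U_t(\min(y,z))-\ln U_t(y)$, where the minimum is taken document by document. Pass from $y$ to $\min(y,z)$ by moving one document up one position at a time. Document $d$ moves from $s+1$ to $s$ exactly once for each $s$ with $z(d)\le s<y(d)$.

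Let $z'$ be the placement after this move. By (1), the move raises $\ln U_t$ by at most $\Delta_sP_t(d\mid z')$. The other documents are at least as high in $z'$ as in $y$, so $P_t(d\mid z')\le g_t(s,d,y)$. Summing over the moves and using $\Delta_s=0$ for $s>k$ proves the claim. ∎

*Proof of Theorem 1.* Apply Lemma 4 with $y=y_t$ and $z=y_t^*$. The documents with $z(d)\le s$ are $h_1(x_t),\dots,h_s(x_t)$, so

$$NREG_T^+\le\sum_{s\le k}s\Delta_sC_s.$$

Set $C_{k+1}=0$. For any $c_s\ge0$, summation by parts and Lemma 3 give

$$\sum_{s\le k}c_sC_s=\sum_{m\le k}m(C_m-C_{m+1})\cdot\frac1m\sum_{s\le m}c_s\le(1+7\varepsilon)\max_{m\le k}\frac1m\sum_{s\le m}c_s.\tag{5}$$

Taking $c_s=s\Delta_s$ completes the proof. ∎

### 4.3 Social Utility and Groups of Users

Because Theorem 1 bounds the one-sided loss, it also controls the social regret of [1], with no slack terms.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that all utilities are at most 1. Then $REG_T\le1-e^{-(1+7\varepsilon)A(\gamma)}$. If all users are best-choice users with discounts $\gamma$, then also*

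$$REG_T\le(1+7\varepsilon)B(\gamma),\qquad B(\gamma)=\max_{1\le m\le k}\frac1m\sum_{j\le m}\Big(1-\frac{\gamma_{m+1}}{\gamma_j}\Big).$$

*For DCG, $B(\gamma)=1-1/\log_23\approx0.369$.*

*Proof.* We have $U_t(y_t^*)-U_t(y_t)\le1-\exp\big(-\ln^+(U_t(y_t^*)/U_t(y_t))\big)$. The first claim follows by Jensen's inequality.

For the second, suppose that $U_t(y_t^*)=\gamma_ju(d)>U_t(y_t)$, where $d$ is at position $j$ of $y_t^*$. Let $m$ be the last position with $\gamma_mu(d)>U_t(y_t)$. Since $U_t(y_t)\ge\gamma_nu(d)$, we have $j\le m\le k$. For $j\le s\le m$, document $d$ lies below position $s$ in $y_t$ and would be clicked at $s$, so $g_t(s,d,y_t)=1$. Thus

$$U_t(y_t^*)-U_t(y_t)\le1-\frac{\gamma_{m+1}}{\gamma_j}\le\sum_{s=j}^k\frac{\gamma_s-\gamma_{s+1}}{\gamma_j}\,g_t(s,h_j(x_t),y_t).$$

Sum the right side over all $j\le k$, average over $t$, and apply (5) with $c_s=(\gamma_s-\gamma_{s+1})\sum_{j\le s}1/\gamma_j$.

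For DCG, the term $m=1$ of $B(\gamma)$ is $1-e^{-\Delta_1}=1-1/\log_23$, and the term $m=2$ is $0.354$. For $m\ge3$, the values listed after Theorem 1 give $\frac1m\sum_{s\le m}s\Delta_s\le\Delta_1$. By Jensen's inequality, these terms are at most $1-e^{-\Delta_1}$. ∎

The same run of the algorithm also protects every minority, although it never learns who belongs to one. For an integer $\lambda\ge1$, let $z_t^\lambda(d)=\min(\lambda\,y_t^*(d),n)$ be the benchmark spread over every $\lambda$-th position.

**Corollary 2.** *Run SoBand-R with $k=n-1$ and $\varepsilon\le1/4$. The following hold for every benchmark and every $\lambda$.*

*(a) Suppose all users satisfy the conditions of Lemma 1 with $\gamma_j=j^{-a}$. Then every fixed set $S$ of at least $T/\lambda$ rounds has*

$$\frac1{|S|}\sum_{t\in S}\mathbf E\ln\frac{U_t(y_t^*)}{U_t(y_t)}\le a(\ln\lambda+1+7\varepsilon).$$

*(b) Suppose all users are best-choice users, with arbitrary personal discounts. Then the expected fraction of users who strictly prefer $z_t^\lambda$ to $y_t$ is at most $(1+7\varepsilon)/\lambda$.*

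*Proof.* (a) For $s<n$, only the top $\lfloor s/\lambda\rfloor$ benchmark documents have $z_t^\lambda(d)\le s$. Lemma 4 and (5) therefore give

$$\sum_t\mathbf E\ln^+\frac{U_t(z_t^\lambda)}{U_t(y_t)}\le(1+7\varepsilon)\frac{aT}\lambda\le(1+7\varepsilon)a|S|.$$

Moreover $U_t(z_t^\lambda)\ge\lambda^{-a}U_t(y_t^*)$, since every $e_f(d)$ retains at least a fraction $\lambda^{-a}$ of its value.

(b) Such a user has $g_t(\lambda j,h_j(x_t),y_t)=1$ for some $j$ with $\lambda j<n$. The expected fraction is thus at most $\sum_jC_{\lambda j}$. By Lemma 3, this is at most $\frac1\lambda\sum_sC_s\le(1+7\varepsilon)/\lambda$. ∎

The benchmark in (a) may be the one that is best for $S$. Under reciprocal rank, a group that makes up a $1/\lambda$ share of the traffic thus approaches at least a $1/(e\lambda)$ fraction of its own optimum.

## 5 Lower Bounds

We now ask whether the remaining loss could be avoided by a better use of the clicks, by knowing the utilities, or by a different kind of feedback. All constructions use a single query and best-choice users with known discounts.

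### 5.1 Can Any Learner Extract More from Clicks?

**Theorem 2.** *Let $1<\rho<\gamma_1/\gamma_2$. For every learner and every $T$, there is a best-choice user with discounts $\gamma$ and utilities at most 1 such that, if this user arrives in every round,*

$$NREG_T\ge(1-1/n)\ln\rho\qquad\text{and}\qquad REG_T\ge(1-1/n)(1-1/\rho).$$

*Proof.* Choose $d^*$ uniformly at random. Give it value $1/\gamma_1$, and give all other documents value $1/(\rho\gamma_1)$. The top document is worth at least $1/\rho$, and any lower one is worth at most $\gamma_2/\gamma_1<1/\rho$. The user therefore always clicks on the top result, and the learner puts $d^*$ there with probability $1/n$. The utility is 1 if it does and $1/\rho$ otherwise. ∎

Vanishing regret is thus impossible. Letting $T$ and then $n$ grow, we obtain three consequences.

- Theorem 1 is exactly minimax optimal whenever $s\Delta_s\le\Delta_1$ for all $s$.
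- For DCG, the best guaranteed fraction of Nash welfare lies between $0.629$ and $1/\log_23<0.631$.
- For best-choice DCG users with utilities at most 1, the minimax social regret is exactly $1-1/\log_23$.

### 5.2 Would It Help to Know the Utilities?

For $\gamma_j=j^{-a}$, Theorem 2 leaves a gap between the fractions $e^{-a}$ and $2^{-a}$. Efficient algorithms cannot enter this gap.

**Theorem 3.** *Fix $a>0$ and $c<1$, and let $\gamma_j=j^{-a}$. Given an explicit population of best-choice users with binary values, it is NP-hard to find a ranking whose expected log-utility is within $ca$ of the maximum.*

We use the following form of Feige's theorem [21], due to Feige, Lovász and Tetali [22] (see also [23, Theorem 36]). Consider set systems in which every element is covered and every set contains exactly a fraction $1/r$ of the elements. For all constants $M,\zeta>0$, it is NP-hard to distinguish between:

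- **(I)** Some $r$ sets cover all elements.
- **(II)** For every $x\le Mr$, any $x$ sets leave at least a fraction $(1-1/r)^x-\zeta$ of the elements uncovered.

Instances with bounded $r$ are easy. We may therefore take $r$ so large that the fraction in (II) is at least $e^{-x/r}-2\zeta$.

*Proof.* Take $M$ disjoint copies of the set system, and let their sets be the documents. Write $H_i=\sum_{m\le i}1/m$. A user picks copy $m$ with probability $1/(mH_M)$ and then a uniform element of that copy. The user gives value 1 to the sets that contain this element and value 0 to all others. If $\tau$ is the first position with value 1, then $\ln U=-a\ln\tau$. We will use

$$\mathbf E\ln\frac\tau r=\int_r^\infty\Pr[\tau>x]\frac{dx}x-\int_0^r\Pr[\tau\le x]\frac{dx}x.\tag{6}$$

In case (I), list the covers of copies $1,\dots,M$ in order. Then $\Pr[\tau\le ir]\ge H_i/H_M$, so

$$\mathbf E\ln\frac\tau r\le V:=\sum_{i=1}^{M-1}\ln\Big(1+\frac1i\Big)\Big(1-\frac{H_i}{H_M}\Big).$$

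In case (II), fix any ranking. Each document serves at most a fraction $1/(rH_M)$ of the users, so the second integral in (6) is at most $1/H_M$.

For $i\le M$, let the first $ir$ positions contain $x_mr$ sets of copy $m$, so that $\sum_mx_m=i$. For $m\le i$, the tangent at $\ln(i/m)$ gives

$$\frac{1-e^{-x_m}}m\le\frac1m-\frac1i+\frac{x_m-\ln(i/m)}i.$$

For $m>i$, the left side is at most $x_m/i$. Summing and using $\ln(i^i/i!)\ge i-1-\ln i$, we obtain

$$\Pr[\tau\le ir]\le2\zeta+\frac{H_i-1+(1+\ln i)/i}{H_M}.$$

On each interval $[ir,(i+1)r]$ with $i<M$, apply this bound at the right endpoint. Then (6) gives

$$\mathbf E\ln\frac\tau r\ge V-2\zeta\ln M-\frac1{H_M}+\frac1{H_M}\sum_{i=1}^{M-1}\ln\Big(1+\frac1i\Big)\Big(1-\frac{2+\ln(i+1)}{i+1}\Big).$$

The last sum is $\ln M-O(1)$. With $\zeta=1/M$, the gap between the two cases tends to 1 as $M$ grows, so it exceeds $c$ for a large enough constant $M$. ∎

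A learner can be simulated on such a population, and the best ranking it presents can be selected. Hence, unless NP = RP, no polynomial-time learner guarantees Nash regret $ca$ after polynomially many rounds, for any $c<1$. For these discounts, single clicks yield the same worst-case factor as complete knowledge of the users.

### 5.3 Is Coactive Feedback Enough?

Finally, suppose that the learner observes only an improved ranking $\bar y_t$, as in the abstract feedback model of [1]. We grant it the best possible improvement.

**Theorem 4.** *Let $\gamma_j=j^{-a}$. For every learner that observes only $\bar y_t$ and every $T$, each of the following holds for some population of i.i.d. best-choice users.*

*(a) Every $\bar y_t$ maximizes the user's utility, and $NREG_T\ge a(\ln n-2)$.*

*(b) Every $\bar y_t$ lists all documents in the strict order of the user's values, and $NREG_T\ge a(\ln\ln n-3)$.*

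Every ranking has Nash regret at most $a\ln n$ here. Part (a) thus says that optimal improvements can be nearly useless.

*Proof.* If a positive random variable satisfies $\Pr[X\le x]\le cx$ for all $x>0$, then $cX$ stochastically dominates a uniform variable on $[0,1]$. Hence

$$\mathbf E\ln X\ge-1-\ln c.\tag{7}$$

In both parts we choose the population at random and bound the average regret.

(a) Choose a hidden document $d^*$ uniformly. Each user has a uniformly random favorite $f$ of value 1. The document $d^*$ has value $\rho<1$ unless it is the favorite, and all other documents have value 0. The user returns $y_t$ with $f$ moved to the top, which is optimal and does not depend on $d^*$.

Let $X=\min(y_t(f),y_t(d^*))$. Then $U_t(y_t)\le X^{-a}$ and $\Pr[X\le x]\le2x/n$. A ranking with $d^*$ on top gives every user at least $\rho$. By (7), the regret is at least $\ln\rho+a(\ln n-1-\ln2)$. This proves the claim for $\rho$ close to 1.

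(b) Choose a hidden ranking $y^*$ uniformly. Each user draws an independent uniform order of the documents and reports it. Let $\mathrm{rk}(d)$ be the rank of $d$ in this order, and let $R_j$ be the rank of the document at position $j$ of $y^*$. Let $J$ be the first index that minimizes $jR_j$, and put $R=R_J$. The user's values are

$$u(d)=\mathbf 1[\mathrm{rk}(d)\le R]+\zeta/\mathrm{rk}(d),$$

which agree strictly with the reported order for any $\zeta>0$.

The reports are independent of $y^*$. Hence $y^*$, $y_t$ and the current order are mutually independent. Consequently $(R_1,\dots,R_n)$ is a uniform permutation, independent of $y_t$ and of the current order.

Let $\tau$ be the first position of $y_t$ that holds a document of rank at most $R$. Then $\Pr[\tau\le x\mid R]\le xR/n$, and (7) gives $\mathbf E\ln\tau\ge\mathbf E\ln(n/R)-1$. Also $U_t(y^*)\ge J^{-a}$ and $U_t(y_t)\le\tau^{-a}(1+\zeta n^a)$. By Jensen's inequality, the regret is at least

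$$a\left(\ln\frac n{\mathbf E[JR]}-1\right)-\ln(1+\zeta n^a).\tag{8}$$

It remains to bound $\mathbf E[JR]$. Note that $JR\le R_1\le n$. For an integer $m<n$, the event $JR>m$ requires $R_j>\lfloor m/j\rfloor$ for every $j$. Reveal $R_1,R_2,\dots$ in order. If all earlier requirements hold, none of the values $1,\dots,\lfloor m/j\rfloor$ has been used. Requirement $j$ then fails with probability at least $\lfloor m/j\rfloor/n$.

For $m\ge\sqrt n$ we have $\sum_{j\le m}\lfloor m/j\rfloor\ge\frac m2\ln m\ge\frac m4\ln n$, so $\Pr[JR>m]\le e^{-m\ln n/(4n)}$. Summing over $m$ gives

$$\mathbf E[JR]\le\sqrt n+1+\frac{4n}{\ln n}\le\frac{6n}{\ln n}.$$

Since $1+\ln6<3$, the claim follows from (8) for small $\zeta$. ∎

## 6 Conclusions

We showed that $\gamma$-informative clicks allow a system to approximate the Nash welfare of utilities it never observes, within a factor that depends only on the position discounts. The factor is nearly minimax optimal for DCG and optimal among efficient algorithms for polynomial discounts. In the latter case, no constant factor is possible from preference orders alone.

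Several questions remain open. The running time is linear in $|\mathcal H|$, so large classes of ranking functions call for a different base learner. For geometric discounts $A(\gamma)$ grows with the list length, and only Corollary 2(b) stays strong. For reciprocal rank, we do not know where between $1/e$ and $1/2$ the limit for computationally unbounded learners lies. Finally, our results are theoretical, and how well real clicks satisfy Definition 1 remains to be tested.

## References

1. Raman, K., Joachims, T.: Learning socially optimal information systems from egoistic users. In: ECML PKDD, pp. 128–144 (2013)
2. Radlinski, F., Kleinberg, R., Joachims, T.: Learning diverse rankings with multi-armed bandits. In: ICML, pp. 784–791 (2008)
3. Shivaswamy, P., Joachims, T.: Online structured prediction via coactive learning. In: ICML (2012)
4. Slivkins, A., Radlinski, F., Gollapudi, S.: Ranked bandits in metric spaces: learning diverse rankings over large document collections. JMLR 14, 399–436 (2013)
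5. Streeter, M., Golovin, D., Krause, A.: Online learning of assignments. In: NIPS (2009)
6. Yue, Y., Guestrin, C.: Linear submodular bandits and their application to diversified retrieval. In: NIPS (2011)
7. Small, K.A., Rosen, H.S.: Applied welfare economics with discrete choice models. Econometrica 49(1), 105–130 (1981)
8. Roth, A., Slivkins, A., Ullman, J., Wu, Z.S.: Multidimensional dynamic pricing for welfare maximization. In: EC (2017)
9. Zhu, H., Cheung, Y.K., Xie, L.: Stability and efficiency of personalised cultural markets. In: WWW (2023)
10. Vetta, A.: Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In: FOCS (2002)
11. Blum, A., Hajiaghayi, M., Ligett, K., Roth, A.: Regret minimization and the price of total anarchy. In: STOC (2008)
12. Boutilier, C., Caragiannis, I., Haber, S., Lu, T., Procaccia, A.D., Sheffet, O.: Optimal social choice functions: a utilitarian view. In: EC, pp. 197–214 (2012)
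13. Benadè, G., Procaccia, A.D., Qiao, M.: Low-distortion social welfare functions. In: AAAI (2019)
14. Ebadian, S., Kahng, A., Peters, D., Shah, N.: Optimized distortion and proportional fairness in voting. In: EC (2022)
15. Cheng, Y., Jiang, Z., Munagala, K., Wang, K.: Group fairness in committee selection. ACM TEAC 8(4) (2020)
16. Cai, Y., Zheng, W.: Asymptotic universal alignment: a new alignment framework via test-time scaling. arXiv:2601.08777 (2026)
17. Haghtalab, N., Procaccia, A.D., Shao, H., Wang, S.L., Yang, K.: Pluralistic leaderboards. arXiv:2606.02547 (2026)
18. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32(1), 48–77 (2002)
19. Blum, A., Mansour, Y.: From external to internal regret. JMLR 8, 1307–1324 (2007)
20. Zhang, B.H., Anagnostides, I., Farina, G., Sandholm, T.: Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. In: NeurIPS (2024)
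21. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45(4), 634–652 (1998)
22. Feige, U., Lovász, L., Tetali, P.: Approximating min sum set cover. Algorithmica 40(4), 219–234 (2004)
23. Bansal, N., Batra, J., Farhadi, M., Tetali, P.: Improved approximations for min sum vertex cover and generalized min sum set cover. arXiv:2007.09172 (2020)
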